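# The Sample Complexity of Wiretap Coding: Polynomial Gains over Single-Letter Random Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viaud and Kontoyiannis showed that, on any discrete memoryless channel, ordinary random coding is asymptotically within a factor of two of the shortest blocklength that carries $1/\epsilon$ messages with error probability $\epsilon$. We show that no universal factor exists when the message must also be hidden from an eavesdropper. Consider a fixed binary symmetric main channel and an erasure eavesdropper at a small relative distance $g$ from the point where the secrecy capacity vanishes. As $\epsilon\to0$, random codes built on any fixed number of letters need $\Omega(g^{-3}\log(1/\epsilon))$ channel uses, whatever auxiliary variable they employ. We prove that $O(g^{-5/2}\log^4(1/g)\log(1/\epsilon))$ uses suffice. The same holds for all finite wiretap channels satisfying explicit positivity and nondegeneracy conditions near that threshold. The codes are built from a planted spin glass held just below its phase transition. Our lower bound for arbitrary codes in this regime has order $g^{-2}\log(1/\epsilon)$, so the optimal exponent remains open. We also give a family of four-input channels whose sample complexity has exact order $g^{-1}\log(1/\epsilon)$, while single-letter random coding needs order $g^{-2}\log(1/\epsilon)$. For bounded input alphabets, this quadratic gap is the largest possible.

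## 1. Introduction

### 1.1 Wiretap channels and codes

A *wiretap channel* $\mathcal W=(W,V)$ consists of two discrete memoryless channels (DMCs) with finite alphabets and a common input alphabet $A$. The legitimate receiver sees the output $Y$ of $W$, and the eavesdropper sees the output $Z$ of $V$.

A *code* of blocklength $n$ has a message $J$, uniform on $\{1,\ldots,M\}$, a randomized encoder $J\mapsto X^n$, and a decoder $Y^n\mapsto\hat J$. Its *error probability* and *leakage* are
$$P_e:=\mathbb P(\hat J\ne J),\qquad \delta:=\|P_{JZ^n}-P_J\times P_{Z^n}\|_{\rm TV}.$$

### 1.2 Capacity, exponents and expansions

By the theorems of Wyner [1] and Csiszár and Körner [2], the largest rate compatible with vanishing error and leakage is the *secrecy capacity*
$$C_s=\max_{P_{UX}}\,[I(U;Y)-I(U;Z)].$$
It is achieved by drawing codewords with i.i.d. letters $U$ and passing them through the artificial channel $P_{X|U}$.

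The standard refinements of this result use the same ensemble, or its constant-composition version. They include error and secrecy exponents [3, 4, 5] and the general second-order achievability bound of Yang, Schaefer and Poor [6]. The last paper also finds the exact second-order term when $W$ is deterministic. These results do not say whether a well-chosen single-letter pair $(U,X)$ always gives the right *order of magnitude* for the blocklength.

### 1.3 Sample complexity

Following the formulation of Viaud and Kontoyiannis [7], define the *sample complexity* of $\mathcal W$ by
$$n^*(\mathcal W,\epsilon):=\min\Big\{n:\ \text{some code of length $n$ has }\max\Big\{P_e,\delta,\frac1M\Big\}\le\epsilon\Big\}.$$
Without an eavesdropper, they prove that
$$\frac{\log(1/\epsilon)-\log4}{C_{1/2}}\le n^*\le\frac{2\log(1/\epsilon)}{C_{1/2}}+1,$$
where $C_{1/2}$ is the cutoff rate. The upper bound comes from i.i.d. random coding, which is therefore optimal up to a universal factor.

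To ask whether this survives a secrecy constraint, let $\Lambda_1$ be the best exponential rate at which single-letter random codes drive $\max\{P_e,\delta,1/M\}$ to zero. Let $\Lambda_k$ be the corresponding rate per channel use when $U$ is attached to blocks of $k$ inputs. Precise definitions are in Section 2.1. For small $\epsilon$, such codes need blocklength $\log(1/\epsilon)/\Lambda_k$. The natural extension of [7] would be
$$n^*(\mathcal W,\epsilon)\asymp\frac{\log(1/\epsilon)}{\Lambda_1},\tag{1}$$
where $\asymp$ means equality up to absolute constant factors.

### 1.4 Outline of main results

We show that (1) fails by a polynomial factor, and that it still fails if $\Lambda_1$ is replaced by $\Lambda_k$ for any fixed $k$.

Sections 2 and 3 contain the general tools. Theorem 3.3 bounds the actual performance of random codes under optimal decoding, so the gaps below do not come from a loose analysis of those codes.

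Our main result, Theorem 4.2, concerns channels close to losing their secrecy capacity. Its simplest case is the classical one [8, 9] in which $W$ is a binary symmetric channel (BSC) with crossover probability $(1-\rho)/2$ and $V$ is a binary erasure channel (BEC) that delivers its input with probability $\rho^2/(1+g)$. For fixed $\rho\in(0,1)$ and $k$, small $g>0$, and all $\epsilon\le1/16$,
$$\Lambda_k=O(g^3),\qquad\text{but}\qquad n^*(\mathcal W,\epsilon)=O\big(g^{-5/2}\log^4(1/g)\log(1/\epsilon)\big).$$

In Section 5 we construct four-input channels for which, when $\epsilon\le 1/16$ and $k\le1/g$,
$$\Lambda_k\asymp kg^2,\qquad n^*(\mathcal W,\epsilon)\asymp\frac{\log(1/\epsilon)}{g}\asymp\frac{\log(1/\epsilon)}{\sqrt{\Lambda_1}}.$$
Proposition 3.2 shows that no larger gap is possible with a bounded input alphabet.

The codes of Section 4 use a quadratic Gaussian field. Spin glasses were introduced as codes by Sourlas [10], and Fyodorov [11] found a reconstruction threshold for quadratic fields. Bereyhi et al. [12] argued by the replica method that fields of higher degree achieve the Gaussian secrecy capacity. Here the field has a different role. Its hidden spins are never decoded, and its nearness to a phase transition serves to amplify the small difference between the two receivers.

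## 2. Preliminaries

**N.B.** All logarithms are natural. We write $i(U;Y)$ for the information density. Since only the marginal channels matter, we take $Y$ and $Z$ conditionally independent given $X$.

### 2.1 Random codes

Fix a joint p.m.f. $P_{UX}$, with $U$ taking finitely many values. For each $n$, let $\Pi_n$ be a law for $(U^n,X^n)$ such that, pointwise,
$$\Pi_n\le e^{o(n)}P_{UX}^n.\tag{2}$$
Fill an $M\times L$ table with independent draws from the $U^n$-marginal of $\Pi_n$, where $M$ and $L$ may depend arbitrarily on $n$. To send $j$, choose an entry $u^n$ of row $j$ uniformly and draw $X^n$ from $\Pi_n(\cdot|u^n)$. Decoding is optimal. Condition (2) covers i.i.d. codes, constant-composition codes, and codes with a fixed joint composition of $(U^n,X^n)$.

The ensemble *attains* $E>0$ if, along some unbounded sequence of blocklengths, the random code satisfies $\max\{P_e,\delta,1/M\}\le e^{-nE}$ with probability tending to one. Let $\Lambda_1(W,V)$ be the supremum of the attained values, or zero if there are none, and put
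$$\Lambda_k(W,V):=\frac1k\Lambda_1(W^k,V^k).$$

We use the standard threshold-decoding and soft-covering bounds [3, 13] in the following form.

**Proposition 2.1 (One-shot bounds).** *Let $U$ take values in any Polish space. Use the channel once, with a table of independent copies of $U$. Then, averaging over the table, for all real $a,b$,*
$$\mathbb E[P_e]\le\mathbb P\big(i(U;Y)\le a\big)+MLe^{-a},\qquad 
\mathbb E[\delta]\le2\,\mathbb P\big(i(U;Z)>b\big)+\sqrt{e^b/L}.$$

### 2.2 Comparing the two channels

For any pair $(U,X^k)$, telescoping gives
$$I(U;Y^k)-I(U;Z^k)=\sum_{j=1}^k\big[I(U;Y_j|T_j)-I(U;Z_j|T_j)\big],\quad T_j:=(Y^{j-1},Z_{j+1}^k).\tag{3}$$
Given $T_j$, the chain $U-X_j-(Y_j,Z_j)$ is Markov with the original channel. Hence the sum is at most $kC_s$.

For a p.m.f. $p$ on $A$ and a zero-sum vector $f$ vanishing outside the support of $p$, define
$$Q_W(p,f):=\sum_y\frac{(fW)(y)^2}{(pW)(y)},$$
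with $0/0=0$. If $q\ll p$ and $f=q-p$, Taylor's formula gives
$$D(qW\|pW)=\int_0^1(1-r)\,Q_W(p+rf,f)\,dr.\tag{4}$$
The secrecy capacity is zero exactly when $Q_W\le Q_V$ everywhere [2, 14, 15]. The excess of $\sup Q_W/Q_V$ over one is therefore a natural measure of distance from the secrecy threshold.

## 3. Properties of general wiretap channels

We first convert a good pair $(U,X^m)$ into a bound on the sample complexity.

**Proposition 3.1 (Coding over blocks).** *Suppose that $\Delta:=I(U;Y^m)-I(U;Z^m)>0$, and that $\mathbb Ee^{i(U;Y^m)}$ and $\mathbb Ee^{i(U;Z^m)}$ are at most $K$. Let $E_0:=\Delta^2/[500\log^2(K+2)]$. Then, for all $\epsilon\in(0,1)$,*
$$n^*(\mathcal W,\epsilon)\le m\Big\lceil\frac{\log(8/\epsilon)}{E_0}\Big\rceil.$$
*If $U$ takes finitely many values, then also $\Lambda_m\ge E_0/m$.*

*Proof.* Let $\ell=\log(K+2)>1$. Let $i$ be either information density, with mean $I$. Since $\mathbb Ee^{-i}\le1$, Jensen's inequality gives $\mathbb Ee^{|i|/\ell}\le e$. Using $x^2\le3e^{x/2}$ for $x\ge0$, we obtain, for $|s|\le1/(2\ell)$,
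$$\mathbb Ee^{si}\le1+sI+\tfrac12s^2\,\mathbb E\big[i^2e^{|i|/(2\ell)}\big]\le e^{sI+5\ell^2s^2}.$$
As $\Delta\le\ell$, we may take $|s|=\Delta/(50\ell^2)$. A sum of $r$ independent copies of $i$ then deviates from its mean by at least $r\Delta/5$, in a given direction, with probability at most $e^{-rE_0}$.

Write $I_Z=I(U;Z^m)$, and apply Proposition 2.1 to $r$ blocks with
$$M=\lceil e^{r\Delta/5}\rceil,\quad L=\lceil e^{r(I_Z+2\Delta/5)}\rceil,\quad a=r(I_Z+4\Delta/5),\quad b=r(I_Z+\Delta/5).$$
Since $E_0\le\Delta/500$, this gives $\mathbb E[P_e+\delta]\le8e^{-rE_0}$ and $1/M\le e^{-rE_0}$. Both claims follow, the second by Markov's inequality. $\square$

**Proposition 3.2 (The gap is at most quadratic).** *If $C_s>0$ and $0<\epsilon\le1/16$, then*
$$n^*(\mathcal W,\epsilon)\ \ge\ \frac{\log(1/\epsilon)}{2C_s}\ \ge\ \frac{\log(1/\epsilon)}{45\log(|A|+2)\sqrt{\Lambda_1}}.$$

*Proof.* Consider a code with $\max\{P_e,\delta,1/M\}\le\epsilon$, and let $h_2$ be the binary entropy function. Fano's inequality gives $I(J;Y^n)\ge(1-\epsilon)\log M-h_2(\epsilon)$.

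We can couple $J$ to a uniform message that is independent of $Z^n$ and differs from $J$ with probability at most $\epsilon$. A second use of Fano's inequality gives $I(J;Z^n)\le\epsilon\log M+h_2(\epsilon)$. Since $h_2(\epsilon)\le2\epsilon\log M$, (3) yields
$$nC_s\ge(1-6\epsilon)\log M\ge\tfrac12\log(1/\epsilon).$$

For the second inequality, apply Proposition 3.1 to a capacity-achieving pair with $m=1$. Data processing for the $\chi^2$-divergence allows $K=|A|$. $\square$

The next result limits what random codes can do. For a channel $W'(y|u,x)$ with output $Y'$, write $D(W'\|W):=\mathbb E\,D\big(W'(\cdot|U,X)\|W(\cdot|X)\big)$.

**Theorem 3.3 (Converse for random coding).** *If an ensemble based on $P_{UX}$ attains $E>0$, then for every $W'$,*
$$E\le\max\big\{D(W'\|W),\ I(U;Y')-I(U;Z)\big\}.$$

*Proof.* Pass to a subsequence on which $n^{-1}\log L\to\theta\in[0,\infty]$. By (2), events that are exponentially unlikely in the i.i.d. model remain so in the ensemble. Thus all empirical averages below converge to their means. Also, a table entry independent of the output has total information density above $n\tau$ with probability at most $e^{-n\tau+o(n)}$.

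First we show that $\theta\ge I(U;Z)$. Otherwise, choose $\tau$ strictly between them, and test whether some entry of row $J$ has total information density above $n\tau$ with $Z^n$. Averaged over the table, the test accepts with probability tending to one under $P_{JZ^n}$. Under $P_J\times P_{Z^n}$ it accepts with probability at most $1/M+Le^{-n\tau+o(n)}\to0$. Hence $\mathbb E[\delta]\to1$, a contradiction.

Now suppose that $E>D(W'\|W)$, and choose $\tau$ strictly between them. Operate the same code over $W'$, feeding it the selected entry and $X^n$. Its error probability satisfies
$$P_e'\le\mathbb P'\Big(\sum_{t=1}^n\log\frac{W'(Y'_t|U_t,X_t)}{W(Y'_t|X_t)}>n\tau\Big)+e^{n\tau}P_e,$$
so $\mathbb E[P_e']\to0$.

Put $I'=I(U;Y')$ and $\theta'=(\min\{\theta,I'\}-\zeta)^+$, where $\zeta>0$. Reveal to the receiver a uniformly chosen set of $\lceil e^{n\theta'}\rceil$ columns containing the selected one. After decoding the row, the receiver can find the column by a threshold test, since either $\theta'<I'$ or there is only one candidate. Fano's inequality gives
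$$n(E+\theta')\le I(U^n;Y'^n)+o(n)\le D(\Pi_n\|P_{UX}^n)+\sum_{t=1}^n\mathbb E\,i(U_t;Y_t')+o(n)=nI'+o(n),$$
where $i$ is the single-letter density of $(U,Y')$. Let $\zeta\downarrow0$. Since $E>0$, we conclude that $\theta<I'$ and $E\le I'-\theta\le I'-I(U;Z)$. $\square$

## 4. Sample complexity near the secrecy threshold

### 4.1 Nonasymptotic bounds

Fix $c_0\in(0,1)$, a gap $g>0$, and a p.m.f. $p_*$ on $A$. We use two conditions.

**(A1)** There is a function $\xi:A\to[-1,1]$ with mean zero under $p_*$ such that $f_*=p_*\xi$ satisfies
$$Q_W(p_*,f_*)\ge c_0\qquad\text{and}\qquad Q_W(p_*,f_*)\ge(1+g)\,Q_V(p_*,f_*).$$

**(A2)** All entries of $W$ are at least $c_0$, and for all $p,f$ as in Section 2.2,
$$\big(1+c_0\|p-p_*\|_1^2\big)\,Q_W(p,f)\le(1+g)\,Q_V(p,f).$$

Together they say that $Q_W/Q_V$ has maximum $1+g$, attained at $p_*$, and falls off at least quadratically away from $p_*$. Our construction needs only (A1). The following theorem is proved in Appendix A.

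**Theorem 4.1 (A nearly critical block).** *There are absolute constants $c,g_0>0$ with the following property. If (A1) holds with $g\le g_0$, then there is a pair $(U,X^m)$, with $m\le3g^{-3/2}/c_0$, such that*
$$I(U;Y^m)-I(U;Z^m)\ge\frac{c\sqrt g}{\log(1/g)},\qquad \max\big\{\mathbb Ee^{i(U;Y^m)},\mathbb Ee^{i(U;Z^m)}\big\}\le3g^{-3/2}.$$

**Theorem 4.2 (Sample complexity near the threshold).** *Let $0<g\le g_0$ and $0<\epsilon\le1/16$.*

*(a) Under (A1), for an absolute constant $C$,*
$$n^*(\mathcal W,\epsilon)\le\frac{C}{c_0}\cdot\frac{\log^4(1/g)}{g^{5/2}}\,\log(1/\epsilon).$$

*(b) Under (A2), for every $k\ge1$,*
$$\Lambda_k\le6k\,c_0^{-k-3}g^3,\qquad\text{and}\qquad n^*(\mathcal W,\epsilon)\ge\frac{c_0^3}{6g^2}\log(1/\epsilon).$$

*Proof.* Part (a) follows by inserting Theorem 4.1 into Proposition 3.1.

For (b), let $q\ll p$ and $f=q-p$, and write $D_W=D(qW\|pW)$ and $D_V=D(qV\|pV)$. Positivity of $W$ gives
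$$\|fW\|_2^2\le Q_W(p+rf,f)\le\|fW\|_2^2/c_0.$$
Hence, by (4), $2c_0D_W\le\|fW\|_2^2\le\|f\|_1^2$.

For every real $a$ we have $\int_0^1(1-r)(r-a)^2dr\ge1/36$. Pairing $p+rf-p_*$ with the sign vector of $f$ therefore gives
$$\int_0^1(1-r)\,\|p+rf-p_*\|_1^2\,dr\ge\frac{\|f\|_1^2}{36}.$$
Integrating (A2) by means of (4), we get
$$(1+g)D_V\ge D_W+\frac{c_0}{36}\|fW\|_2^2\|f\|_1^2\ge D_W+\frac{c_0^3}{9}D_W^2.\tag{5}$$
It follows that $D_W-D_V\le9g^2/(4c_0^3)$. Taking $p=P_X$ and $q=P_{X|U=u}$, and averaging over $u$, gives $C_s\le3g^2/c_0^3$. The lower bound on $n^*$ now follows from Proposition 3.2.

Next take any finite-valued pair $(U,X^k)$, and write $I_Y=I(U;Y^k)$, $I_Z=I(U;Z^k)$ and $\Delta=I_Y-I_Z$. Suppose that an ensemble based on it attains $E>0$. Theorem 3.3 with $W'=W^k$ gives $E\le\Delta\le kC_s$.

By (5), applied conditionally on $T_j$, we have $I(U;T_j,Y_j)\le(1+g)I(U;T_j,Z_j)$ for each $j$. Thus $I_Y\le(1+g)^kI_Z$, and $\lambda:=\Delta/I_Y\le kg$. We claim that
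$$E\le2c_0^{-k}\lambda\Delta.\tag{6}$$
This is immediate if $\lambda>c_0^k$. Otherwise,
$$W'(y^k|u,x^k):=W^k(y^k|x^k)-\lambda\big[P_{Y^k|U}(y^k|u)-P_{Y^k}(y^k)\big]$$
is a channel. Its output law given $U$ is $(1-\lambda)P_{Y^k|U}+\lambda P_{Y^k}$, so by convexity $I(U;Y')\le(1-\lambda)I_Y=I_Z$. Bounding relative entropy by $\chi^2$-divergence and using Pinsker's inequality,
$$D(W'\|W^k)\le\lambda^2c_0^{-k}\,\mathbb E\|P_{Y^k|U}-P_{Y^k}\|_1^2\le2\lambda^2c_0^{-k}I_Y.$$
Theorem 3.3 now gives (6). Consequently $\Lambda_k\le2kc_0^{-k}gC_s$, which completes the proof. $\square$

**Remarks.**

1. *Source of the gain.* Informally, the eavesdropper behaves like the legitimate receiver with signal-to-noise ratio reduced by a factor $1+g$, as long as the posterior of each input letter, given $U$ and the other outputs, stays within about $\sqrt g$ of $p_*$. With a memoryless $U$, about $1/g$ letters then produce fluctuations of order one and an advantage of order $g$. This leads to blocklength $g^{-1}\cdot g^{-2}$. Our block has $g^{-3/2}$ letters and, up to logarithms, fluctuations of order one and advantage $\sqrt g$. This leads to $g^{-3/2}\cdot g^{-1}$.

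2. *The actual rate.* The codes in part (a) have rate at least $\Delta/(5m)$, which is at least of order $g^2/\log(1/g)$ for fixed $c_0$. Under (A2), this is within a logarithmic factor of $C_s$.

3. *What is not proved.* Theorem 4.2 rules out the exponent 3, but it does not determine the optimal exponent, which lies between $2$ and $5/2$. It also gives no efficient encoder or decoder.

### 4.2 The BSC with an erasure eavesdropper

Let $A=\{\pm1\}$ and take the channel of Section 1.4. If $p$ has mean $t\in(-1,1)$ and $\phi=\sum_xxf(x)$, then
$$Q_W(p,f)=\frac{\rho^2\phi^2}{1-\rho^2t^2},\qquad(1+g)\,Q_V(p,f)=\frac{\rho^2\phi^2}{1-t^2}.$$
Choose $p_*$ uniform and $\xi(x)=x$. Then $\|p-p_*\|_1=|t|$, and
$$\frac{1-\rho^2t^2}{1-t^2}\ge1+(1-\rho^2)t^2.$$
So (A1) and (A2) both hold with $c_0=\min\{\rho^2,(1-\rho)/2\}$. This proves the bounds announced in Section 1.4.

## 5. A channel with the largest possible gap

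Let $A=\{0,1\}^2$, write $X=(X_1,X_2)$ and $S=X_1\oplus X_2$, and fix $\rho=10^{-3}$ and $\gamma=2\cdot10^{-4}$. For $g\in(0,1)$, define $\mathcal W_g$ as follows.

With probability $1-g$, a receiver obtains the *regular* output $(a,X_a)$, where $a$ is uniform on $\{1,2\}$. With probability $g$ it obtains an *exceptional* output, marked as such:

- The legitimate receiver's exceptional channel $W_e$ passes $X_1$ through a BSC with crossover probability $(1-\rho)/2$.
- The eavesdropper's exceptional channel $V_e$ outputs $(S\oplus1,X_1)$ with probability $\gamma$, which we call a *flip*. Otherwise it outputs $S$ together with an independent fair bit.

**Theorem 5.1 (Quadratic gap).** *For all $g\in(0,1)$, $0<\epsilon\le1/16$ and $1\le k\le1/g$,*
$$n^*(\mathcal W_g,\epsilon)\asymp\frac{\log(1/\epsilon)}{g},\qquad\Lambda_k\asymp kg^2.$$

The upper bound on $\Lambda_k$ rests on the next lemma, proved in Appendix B. It says that any advantage gained from the exceptional outputs forces the regular information density to fluctuate.

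**Lemma 5.2.** *For p.m.f.s $q\ll p$ on $A$, let $l_a(x)=\log[q(X_a=x_a)/p(X_a=x_a)]$. Then*
$$D(qW_e\|pW_e)-D(qV_e\|pV_e)\le\min\big\{1,\ \mathbb E_q|l_1(X)-l_2(X)|\big\}.$$

*Proof of Theorem 5.1.* For achievability we use the XOR sharing by which Crépeau and Kilian [16] combine oblivious transfers. Let $U$ and $S$ be independent fair bits. Draw $X_{1,1},\ldots,X_{k,1}$ uniformly subject to having XOR equal to $U$, and set $X_{j,2}=X_{j,1}\oplus S$. Let $\nu$ be the number of exceptional outputs that a receiver obtains. Then
$$\mathbb P(\nu=1)\ge kg/e,\qquad\mathbb P(\nu\ge1)\le kg.$$
Given $\nu=0$, the two receivers have the same channel.

Suppose that the legitimate receiver has $\nu=1$. With probability at least $1/2$, an even number of its regular outputs have $a=2$. The XOR of its $k$ bits is then a copy of $U$ with correlation $\rho$, which carries at least $\rho^2/2$ nats.

Suppose that the eavesdropper has $\nu\ge1$, and condition on $U$, $S$ and the flips. Its regular bits and the second components of its exceptional outputs are jointly uniform unless every exceptional output is flipped. After averaging over $U$, they are uniform in that case too. Therefore only the first components carry information about the flips, and the absolute posterior mean of $(-1)^U$ is at most the posterior probability that all $\nu$ outputs were flipped. This is at most
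$$\frac{\gamma^\nu}{\gamma^\nu+(1-\gamma)^\nu}\le\gamma.$$
So the eavesdropper gains at most $\gamma^2$ nats. Altogether,
$$I(U;Y^k)-I(U;Z^k)\ge kg\Big(\frac{\rho^2}{4e}-\gamma^2\Big)\ge5\cdot10^{-8}\,kg.$$

Proposition 3.1, with $K=2$, gives the lower bound on $\Lambda_k$. Taking $k=\lfloor1/g\rfloor$, it also gives the upper bound on $n^*$. Lemma 5.2 shows that $C_s\le g$, so the lower bound on $n^*$ follows from Proposition 3.2.

It remains to bound $\Lambda_k$ from above. Take any finite-valued pair $(U,X^k)$, with advantage $\Delta=I(U;Y^k)-I(U;Z^k)$, and suppose it attains $E$. If $kg>1/4$, then $E\le\Delta\le kg\le4k^2g^2$. So assume $kg\le1/4$.

For $\mathbf a\in\{1,2\}^k$, let $\imath(\mathbf a)$ be the value of $i(U;Y^k)$ when all outputs are regular with indices $\mathbf a$. It is a function of $(U,X^k,\mathbf a)$. Let $\mathbf a^{(j)}$ be $\mathbf a$ with its $j$th entry changed. With $\mathbf a$ uniform, choose $j$ to maximize
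$$\mathcal D:=\mathbb E\,|\imath(\mathbf a)-\imath(\mathbf a^{(j)})|.$$
Apply Lemma 5.2 to each term of (3). When the conditioning outputs are all regular, $|l_1-l_2|$ is a difference of the form just displayed. They fail to be all regular with probability at most $kg$. Hence
$$\Delta\le kg\,\mathcal D+k^2g^2.$$

Put $\lambda=3kg$. Given $(U,X^k)$, form $W'$ by multiplying the probability of each all-regular output by
$$1-\lambda\,\mathrm{sgn}\big(\imath(\mathbf a)-\imath(\mathbf a^{(j)})\big).$$
This is a channel with $D(W'\|W^k)\le\lambda^2$. It lowers the mean of the original information density by $\lambda(1-g)^k\mathcal D/2\ge kg\,\mathcal D$. Therefore
$$I(U;Y')\le\mathbb E\,D(P_{Y'|U}\|P_{Y^k})\le\lambda^2+I(U;Y^k)-kg\,\mathcal D\le I(U;Z^k)+10k^2g^2.$$
Theorem 3.3 gives $E\le10k^2g^2$, so $\Lambda_k\le10kg^2$. $\square$

## Appendix A. Proof of Theorem 4.1

The proof combines three familiar techniques: a second-moment bound on overlaps (as in [17]), replacement of observations by Gaussian ones (as in [18]), and a cavity recursion near the critical point (as in Talagrand's work on the Sherrington–Kirkpatrick model [19]). We need comparisons with relative error smaller than $g$, so we prove the estimates in full.

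### A.1 Observations of hidden spins

For $\sigma,\sigma'\in\{\pm1\}^N$, let $R=N^{-1}\sum_a\sigma_a\sigma_a'$ be their *overlap*. Let $\Gamma$ be an $N\times N$ matrix of independent standard Gaussians, and put
$$G(\sigma):=\frac1N\sigma^{\mathsf T}\Gamma\sigma,\qquad\text{so that}\qquad\mathbb E[G(\sigma)G(\sigma')]=R^2.$$
An *observation of strength $t$* is a random function of $\sigma$, of one of two kinds:

- *Sine:* $h=\mu\sin G$, where $\mu\in[-1,1]$ is independent of $G$ and $\mathbb E\mu^2=et$.
- *Gaussian:* $h=e^{\sqrt tG-t/2}-1$, where $t\le1$.

Both have mean zero. Their covariances $\mathbb E[h(\sigma)h(\sigma')]$ are, respectively,
$$t\sinh(R^2)\qquad\text{and}\qquad e^{tR^2}-1.\tag{7}$$

For a list of independent observations $h_1,\ldots,h_m$, define
$$\mathcal L:=2^{-N}\sum_\sigma\prod_j\big(1+h_j(\sigma)\big),\qquad F:=\mathbb E[\mathcal L\log\mathcal L],\qquad\mathbb E_*[\,\cdot\,]:=\mathbb E[\mathcal L\,\cdot\,].$$
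Note that $\mathbb E\mathcal L=1$. Brackets $\langle\cdot\rangle$ denote averages over independent samples from the p.m.f. proportional to $\prod_j(1+h_j(\sigma))$.

Fix an integer $d\ge4$, and let $N\ge2$. Call a list *subcritical* if its total strength is at most $\frac N2(1-1/d)$, and put
$$\omega:=\frac{20\,d\log N}{N}.$$

**Lemma A.1 (Small overlaps).** *For a subcritical list, $\mathbb E\mathcal L^2\le N+1$ and $\mathbb E_*\langle\mathbb 1\{R^2>\omega\}\rangle\le N^{-4}$.*

*Proof.* For independent uniform $\sigma,\sigma'$, we have $\mathbb P(R=r)\le e^{-N\psi(r)}$, where
$$2\psi(r)=(1+r)\log(1+r)+(1-r)\log(1-r)=\sum_{k\ge1}\frac{r^{2k}}{k(2k-1)}.$$
Termwise comparison gives $2\psi(r)\ge\sinh(r^2)\ge r^2$ on $[-1,1]$. By (7), an observation of strength $t$ thus satisfies $\mathbb E[(1+h(\sigma))(1+h(\sigma'))]\le e^{2t\psi(R)}$. Hence, for any set $B$ of overlap values,
$$\mathbb E\big[\mathcal L^2\langle\mathbb 1_B(R)\rangle\big]\le\sum_{r\in B}e^{-N\psi(r)/d}\le\sum_{r\in B}e^{-Nr^2/(2d)}.$$
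There are $N+1$ overlap values, which gives the first claim. For $B=\{r^2>\omega\}$, the sum is at most $(N+1)N^{-10}\le N^{-8}$. The Cauchy–Schwarz inequality gives the second claim. $\square$

**Lemma A.2 (Adding an observation).** *There is an absolute constant $C_1$ such that appending an observation of strength $t$, of either kind, to a subcritical list increases $F$ by*
$$(1+\vartheta)\,\frac t2\,\mathbb E_*\langle R^2\rangle,\qquad\text{with }|\vartheta|\le C_1\omega.$$
*The averages refer to the original list.*

*Proof.* Appending $h$ multiplies $\mathcal L$ by $1+\langle h\rangle$. The increase in $F$ is therefore $\mathbb E_*\varphi(\langle h\rangle)$, where $\varphi(x)=(1+x)\log(1+x)-x$. Taylor's formula with integral remainder gives
$$0\le\varphi(x)-\frac{x^2}2+\frac{x^3}6\le\frac{x^4}3,\qquad x\ge-1.\tag{8}$$

Fix four spin vectors, let $\varrho_{ij}\in[0,1]$ be their squared overlaps, and let $h^{(i)}$ be the corresponding values of $h$. By (7), $\mathbb E[h^{(1)}h^{(2)}]=t\varrho_{12}+O(t\varrho_{12}^2)$. We claim that
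$$\Big|\mathbb E\prod_{i\le k}h^{(i)}\Big|=O\Big(t\sum_{i<j}\varrho_{ij}^2\Big),\qquad k=3,4.\tag{9}$$

For a sine observation, the third moment vanishes by symmetry. The fourth equals
$$\frac{\mathbb E\mu^4}{16}\sum_{\varepsilon\in\{\pm1\}^4}\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4\exp\Big(-2-\sum_{i<j}\varepsilon_i\varepsilon_j\varrho_{ij}\Big).$$
The constant and linear terms in $\varrho$ cancel, and $\mathbb E\mu^4\le et$. This gives (9).

For a Gaussian observation, inclusion–exclusion shows that the $k$th moment is the sum, over all graphs on $\{1,\ldots,k\}$ without isolated vertices, of the product of the edge weights $e^{t\varrho_{ij}}-1\in[0,2t\varrho_{ij}]$. Every such graph has at least two edges, which again gives (9).

By (8) and (9), the increase in $F$ is $\frac t2\mathbb E_*\langle R^2\rangle+O(t\,\mathbb E_*\langle R^4\rangle)$. Finally, $\langle R^2\rangle=N^{-2}\sum_{a,b}\langle\sigma_a\sigma_b\rangle^2\ge1/N$, so Lemma A.1 gives
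$$\mathbb E_*\langle R^4\rangle\le\omega\,\mathbb E_*\langle R^2\rangle+N^{-4}\le2\omega\,\mathbb E_*\langle R^2\rangle.\qquad\square$$

### A.2 Amplification near the critical point

For a list of Gaussian observations of total strength $s$, the product $\prod_j(1+h_j)$ has the law of $e^{\sqrt sG-s/2}$. So $F=F_G(s)$ depends only on $s$.

Under $\mathbb E_*$, we may write $\Gamma$ as $\sqrt s\,\sigma\sigma^{\mathsf T}/N$ plus standard Gaussian noise, with $\sigma$ uniform. The brackets are then posterior averages, and $F_G(s)=s/2-I(\sigma;\Gamma)$. The I-MMSE identity [20] states that the derivative of this mutual information in $s$ is half the minimum mean square error of $\sigma\sigma^{\mathsf T}/N$. Equivalently,
$$F_G'(s)=\tfrac12\mathbb E_*\langle R^2\rangle.\tag{10}$$

**Lemma A.3 (Amplification).** *There is an absolute constant $C_2$ such that, if $N\ge C_2(d\log N)^3$ and $1-2/d\le2s/N\le1-1/d$, then $F_G'(s)\ge d/(14N)$.*

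*Proof.* Let $\beta=2s/N^2$. The variables $B_{ab}=(\Gamma_{ab}+\Gamma_{ba})/\sqrt2$, $a<b$, are sufficient for $\sigma$. Each equals $\sqrt\beta\,\sigma_a\sigma_b$ plus independent standard Gaussian noise.

For $n\le N$, let $H_n$ be the conditional mean of the matrix $(\sigma_a\sigma_b)_{a,b\le n}$ given $(B_{ab})_{a<b\le n}$, and define
$$\chi_n:=\frac1n\mathbb E_*\operatorname{tr}H_n^2.$$
In particular, $\chi_N=N\,\mathbb E_*\langle R^2\rangle$.

Let $w=(\sigma_a\sigma_{n+1})_{a\le n}$ and $v=(B_{a,n+1})_{a\le n}$. By exchangeability, $\chi_{n+1}-1$ is the mean squared norm of the conditional mean of $w$ given $(B_{ab})_{a<b\le n+1}$. Comparing that conditional mean with the estimator $\hat w=\sqrt\beta H_nv$ gives
$$\chi_{n+1}-1\ge2\,\mathbb E_*[w^{\mathsf T}\hat w]-\mathbb E_*\|\hat w\|^2=\beta n\chi_n-\beta^2\,\mathbb E_*\operatorname{tr}H_n^3.\tag{11}$$
Here we used that $v$ is $\sqrt\beta\,w$ plus independent noise, and that $ww^{\mathsf T}$ has conditional mean $H_n$ given $(B_{ab})_{a<b\le n}$.

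The first $n$ spins form a Gaussian model of strength $\beta n^2/2$, which is subcritical because $\beta n\le1-1/d$. In that model,
$$\operatorname{tr}H_n^3\le(\operatorname{tr}H_n^2)^{3/2}\le n^3\langle|R|^3\rangle.$$
For $n\ge N/2$ and $C_2$ large enough, Lemma A.1 therefore gives
$$\beta^2\,\mathbb E_*\operatorname{tr}H_n^3\le n\Big[\Big(\frac{20d\log n}{n}\Big)^{3/2}+n^{-4}\Big]\le\frac12.$$

For $N-d\le n<N$ we also have $\beta n\ge1-3/d$, since $d^2\le N$. So (11) yields $\chi_{n+1}\ge\frac12+(1-3/d)\chi_n$ in this range. After $d$ steps,
$$\chi_N\ge\frac d6\big(1-e^{-3}\big)\ge\frac d7,$$
and (10) completes the proof. $\square$

### A.3 The construction

Set
$$N=\lceil g^{-3/2}\rceil,\qquad d=\Big\lfloor\frac{c_1}{\sqrt g\,\log N}\Big\rfloor,$$
where $c_1>0$ is an absolute constant with $20c_1C_1\le1/10$ and $C_2c_1^3\le1$. Then $C_1\omega\le g/10$ and $N\ge C_2(d\log N)^3$. For $g_0$ small enough, also $d\ge4$. Let
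$$t=\frac{Q_W(p_*,f_*)}{e}\in\Big[\frac{c_0}e,\frac1e\Big],\qquad m=\Big\lfloor\frac N{2t}\Big(1-\frac1d\Big)\Big\rfloor,\qquad s=mt.$$
Then $m\le3g^{-3/2}/c_0$.

Let $U$ consist of $m$ independent copies of $\Gamma$, with associated fields $G_1,\ldots,G_m$. Given $U$, the encoder privately draws a uniform $\sigma\in\{\pm1\}^N$. It then draws $X_1,\ldots,X_m$ independently, with
$$\mathbb P(X_j=x\,|\,U,\sigma)=p_*(x)\big[1+\xi(x)\sin G_j(\sigma)\big].$$

Put $\mu(y)=(f_*W)(y)/(p_*W)(y)\in[-1,1]$. Given $(U,\sigma)$, the output $Y_j$ has p.m.f. $(p_*W)(y)[1+\mu(y)\sin G_j(\sigma)]$. Averaging over $U$ shows that $Y^m$ is i.i.d. with law $p_*W$, under which $\mathbb E\mu^2=Q_W(p_*,f_*)$.

Thus, under $P_U\times P_{Y^m}$, the likelihood ratio $e^{i(U;Y^m)}$ is exactly $\mathcal L$ for $m$ sine observations of strength $t$, and $I(U;Y^m)=F$. The same holds for $Z^m$, with strength at most $t/(1+g)$ by (A1). Both lists are subcritical. Lemma A.1 therefore bounds $\mathbb Ee^{i(U;Y^m)}$ and $\mathbb Ee^{i(U;Z^m)}$, taken under the joint laws, by $N+1\le3g^{-3/2}$.

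Now replace the legitimate receiver's observations, one at a time, by Gaussian observations of strength $(1-g/4)t$. Likewise, replace the eavesdropper's by Gaussian observations of strength $(1-g/2)t$. All intermediate lists are subcritical. At each step, apply Lemma A.2 to the $m-1$ unchanged observations. For $g\le1/4$,
$$\Big(1-\frac g4\Big)\Big(1+\frac g{10}\Big)\le1-\frac g{10},\qquad\frac{1+g/10}{1+g}\le\Big(1-\frac g2\Big)\Big(1-\frac g{10}\Big).$$
So the first sequence of replacements can only decrease $F$, and the second can only increase it. Hence
$$I(U;Y^m)-I(U;Z^m)\ge F_G\big((1-g/4)s\big)-F_G\big((1-g/2)s\big).$$

For $g_0$ small enough, $g/2+2/N\le1/d$ and $s\ge N/3$. Lemma A.3 then applies throughout the interval between these two strengths, and
$$I(U;Y^m)-I(U;Z^m)\ge\frac{gs}{4}\cdot\frac d{14N}\ge\frac{gd}{168}\ge\frac{c\sqrt g}{\log(1/g)}.\qquad\square$$

## Appendix B. Proof of Lemma 5.2

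Let $f=q-p$, and put
$$\alpha=|q(X_1=0)-p(X_1=0)|,\qquad\pi=\min\{q(S=0),q(S=1)\}.$$
The $\chi^2$ bound gives
$$D(qW_e\|pW_e)\le\frac{4\rho^2\alpha^2}{1-\rho^2}\le\frac{\gamma\alpha^2}{40}\le1.$$
It therefore suffices to show that either $\mathbb E_q|l_1-l_2|$ or $D(qV_e\|pV_e)$ is at least $\gamma\alpha^2/36$.

*Case 1: $\pi>\gamma\alpha$.* Choose points $x$ with $S=0$ and $x'$ with $S=1$, each of $q$-mass at least $\pi/2$. They agree in one coordinate $a$ and differ in the other coordinate $b$. Hence
$$\mathbb E_q|l_1-l_2|\ge\frac\pi2\big(|l_a(x)-l_b(x)|+|l_a(x)-l_b(x')|\big).$$
The term in parentheses is at least the diameter of $\{l_a(x),l_b(x),l_b(x')\}$. Zero lies between $l_b(x)$ and $l_b(x')$, so this diameter is at least $|l_1(x)|\ge\alpha$. Thus $\mathbb E_q|l_1-l_2|\ge\gamma\alpha^2/2$.

*Case 2: $\pi\le\gamma\alpha$.* Complementing $X_2$ if necessary, assume that $\pi=q(S=1)$. Under $q$, the output $(1,b)$ of $V_e$ has probability
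$$v_b(q)=\frac{1-\gamma}2\,q(S=1)+\gamma\,q(b,b)\le2\gamma.$$
Let $z_b=v_b(q)-v_b(p)$ and $z=\max_b|z_b|$. Then
$$z_0+z_1=(1-2\gamma)(f_{01}+f_{10}),\qquad z_0-z_1=\gamma(f_{00}-f_{11}).$$
The first identity gives $p(S=1)\le\pi+3z$. Together with the second,
$$2\alpha=|f_{00}-f_{11}+f_{01}-f_{10}|\le\frac{2z}\gamma+2\pi+3z,$$
so $z\ge\gamma\alpha/2$. Relative entropy dominates the sum of the squared differences of square roots. Keeping only the output that attains $z$,
$$D(qV_e\|pV_e)\ge\frac{z^2}{2(4\gamma+z)}\ge\frac{\gamma\alpha^2}{36}.\qquad\square$$
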